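\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate,amsthm,amsmath,amssymb,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ecl}{\mathsf E}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bg}{\mathbf g}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
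\newcommand{\bO}{\mathbf O}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\core}{core}

\title{\bf Black-Box Derandomization of Goldstein Stationarity\\ for Efficient Objectives\\ Is Equivalent to Circuit Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
Deterministic algorithms need a number of oracle calls exponential in the dimension to find Goldstein stationary points of Lipschitz functions. The known hard objectives, however, are as large as the computations they defeat. We consider Lipschitz objectives with a bounded initial gap whose values can be computed to $b$ digits by Boolean circuits of size $sb^2$. In the Turing model, we prove that a deterministic black-box algorithm with running time polynomial in $s$ exists if and only if $\Ecl=\mathsf{DTIME}(2^{O(n)})$ requires circuits of exponential size. Such an algorithm would therefore imply $\mathsf P=\mathsf{BPP}$. The equivalence allows exact values and subgradients. With the Lipschitz and gap bounds normalized to one, it holds for every fixed radius $\delta<1$ and tolerance $\epsilon<1/\sqrt2$; above this tolerance an unconditional algorithm is known. It also holds for Lipschitz ReLU networks of description length $s$ if query and output coordinates have at most $s^{1/4}$ digits on each side of the binary point. For networks with $s$ real weights and queries of any length, we prove one implication: a polynomial-time algorithm yields a superpolynomial lower bound, either for Boolean circuits or for algebraic branching programs computing the permanent.

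\medskip
\noindent\textbf{Key words.} Goldstein stationarity, nonsmooth nonconvex optimization, derandomization, circuit lower bounds, ReLU networks

\smallskip
\noindent\textbf{MSC codes.} 90C60, 90C56, 68Q15, 68Q17\par}

\section{Introduction}

Many objectives in machine learning are Lipschitz but neither smooth nor convex. The usual target for finite-time guarantees on such functions goes back to Goldstein \cite{Goldstein}. A point is $(\delta,\epsilon)$-Goldstein stationary when some average of subgradients taken within distance $\delta$ of it has norm at most $\epsilon$. Randomized first-order methods reach this target with a number of oracle calls that does not depend on the dimension $d$ \cite{Zhang,Davis}; see \cite{KornowskiRate} for lower bounds on their rate.

Randomness is essential to these guarantees. Jordan et al.\ \cite{Jordan} and Tian and So \cite{TianSo} showed that deterministic methods need $\Omega(d)$ calls. Ding and Yuan \cite{DY} and, concurrently, Kornowski \cite{KornowskiExp} raised this bound to $\exp(\Omega(d))$, and a constrained version followed \cite{DY2}. For $L$-Lipschitz functions the bound of \cite{DY} applies when $\epsilon<L/3$. The same paper gives a dimension-free deterministic method for $\epsilon>L/\sqrt2$.

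These lower bounds simulate the algorithm and build an objective with one branch for each of its queries. An exponential bound thus comes with an exponentially large formula. Ding and Yuan point out that their results involve neither the size of the objective nor the running time of the algorithm, and they ask which quantitative assumptions restore polynomial complexity \cite[Section~6]{DY}. One assumption is shared by essentially every objective that is optimized on a computer: it can be evaluated efficiently. An objective that is much cheaper than the algorithm cannot afford to simulate it. This leads to the following question.

\begin{quote}
Can a deterministic black-box method find a Goldstein stationary point in time polynomial in the cost of evaluating the objective?
\end{quote}

We show that this question is equivalent to a central open problem of complexity theory.

\subsection{Contributions}

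We work with oracle Turing machines and normalize the Lipschitz and initial-gap bounds to one. Fix $0<\delta<1$ and $0<\epsilon<1/\sqrt2$. Theorem~\ref{thm:main} states that the answer is yes exactly when some language in $\Ecl$ requires Boolean circuits of size $2^{\Omega(n)}$. This is the hypothesis from which Impagliazzo and Wigderson derived $\mathsf P=\mathsf{BPP}$ \cite{IW}. Hence a black-box derandomization of this one optimization task, even at $\epsilon=0.7$, would derandomize every bounded-error polynomial-time decision algorithm. The equivalence persists for ReLU networks with $s$-bit descriptions, provided that the algorithm uses numbers of word length at most $s^{1/4}$. The range of $\epsilon$ extends up to the threshold above which the method of \cite{DY} works without any hypothesis.

The theorem has a consequence that does not mention circuit lower bounds. A deterministic polynomial-time first-order method for efficient objectives at a single accuracy in this range can be converted into one for all accuracies. The converted method uses only inexact function values.

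Two further results concern slower algorithms and a larger class of networks. Corollary~\ref{cor:subexp} shows that subexponential running time, for infinitely many sizes, is equivalent to $\Ecl\not\subseteq\Ppoly$. Theorem~\ref{thm:real} treats networks with real weights and no limit on word length. There a polynomial-time algorithm implies either $\Ecl\not\subseteq\Ppoly$ or a superpolynomial branching-program lower bound for the permanent.

The main work is a new hard instance, given in Theorem~\ref{thm:hard}. It defeats $T$ queries, yet evaluating it to $b$ digits requires only $b^2(\log T)^{O(1)}$ entries of a table computable in time $T^{O(1)}$. If that table had a small circuit, the hard instance would be efficient. A correct algorithm must therefore produce a table with no small circuit.

\subsection{Related work}

\paragraph{Deterministic methods under additional structure.}
Dimension-free deterministic bounds are known for smooth functions, with logarithmic dependence on the smoothness constant \cite{Jordan}, and for functions with a bounded nonconvexity modulus \cite{KongLewis}. Jordan et al.\ also smooth a neural network deterministically when its architecture is available and its Lipschitz constant is controlled gate by gate \cite[Corollary~5.3]{Jordan}. The algorithms considered here see only oracle replies, and our Lipschitz assumption concerns only the function itself.

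\paragraph{Hardness and randomness.}
Hard truth tables yield pseudorandom generators \cite{NW,IW,Umans}. Conversely, hitting sets yield circuit lower bounds in both the Boolean \cite{ISW} and the algebraic \cite{HS} setting. In the Boolean argument one considers a test that rejects the listed strings and accepts most others. This does not apply directly to optimization: a Lipschitz objective cannot be altered at the queries alone, and a careless interpolation creates stationary points beside them. The two-way conclusion of Theorem~\ref{thm:real} is modeled on the theorem of Kabanets and Impagliazzo for identity testing \cite{KI}.

\paragraph{Sources of the techniques.}
Constant affine replies and a hidden descent direction come from \cite{Jordan,TianSo}. The observation that this direction need not be exactly orthogonal to the query differences is due to \cite{DY,KornowskiExp}. Our interpolant draws on dimension reduction for Lipschitz extension \cite{JL}, signed Hadamard transforms \cite{AC}, shifted grids \cite{Chan}, and extension by padded partitions \cite{LN}. The networks use folding \cite{Telgarsky}, digit extraction \cite{BMM}, and medians that discard faulty digits \cite{FGHS,LSYZ}. Koiran \cite{Koiran} used Valiant's theory to compute long integers. Our algorithmic direction is a direct combination of known tools, namely uniform smoothing \cite{LZJ} and the generator of \cite{Umans}.

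\paragraph{Organization.}
Section~\ref{sec:model} fixes the model and states the results. Section~\ref{sec:construction} builds the hard objective. Section~\ref{sec:lower} evaluates it from a table and derives circuit lower bounds. Section~\ref{sec:upper} gives the algorithms and completes the equivalences. Section~\ref{sec:discussion} lists limitations, and Appendix~\ref{app:real} treats real weights.

\section{Problem formulation and main results}\label{sec:model}

\subsection{Notation and preliminaries}

We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_\infty$ for the maximum norm, and $t_+=\max\{t,0\}$. The vector $\by_I$ consists of the coordinates of $\by$ indexed by $I$, and $\mathbf1$ is the all-ones vector. With $\partial f$ the Clarke subdifferential \cite{Clarke}, put
\[
\partial_\delta f(\bx)=\conv\bigcup_{\norm{\by-\bx}\le\delta}\partial f(\by).
\]
For Lipschitz $f$ this set is compact and convex \cite[Lemma~2.1]{DY}. We call $\bx$ \emph{$(\delta,\epsilon)$-stationary} if $\dist(\mathbf0,\partial_\delta f(\bx))\le\epsilon$. A \emph{piecewise affine} function is continuous and has finitely many polyhedral pieces. Its Clarke subgradients are convex combinations of the gradients of its full-dimensional pieces.

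Boolean circuits use negation and binary conjunction and disjunction. Their size counts all nodes. A \emph{truth table} $\tau$ is a bit string whose length $|\tau|$ is a power of two, and $\chi(\tau)\ge1$ is the least size of a circuit mapping $i$ to the $i$th bit of $\tau$. We say that \emph{$\Ecl$ requires exponential circuits} if, for some $c>0$, a language decidable in time $2^{O(n)}$ needs circuits of size $2^{cn}$ at all large input lengths $n$. The class $\Ppoly$ consists of the languages with circuits of polynomial size. To our knowledge even $\Ecl\not\subseteq\Ppoly$ remains open.

\subsection{Function classes, algorithms, and running time}

Translation and scaling reduce a general initial point, Lipschitz bound, and gap bound to the class
\[
\cF_d=\{f:\RR^d\to\RR:\ f\text{ is $1$-Lipschitz and }f(\mathbf0)-\inf f\le1\}.
\]
The numbers of \emph{word length} $b$ form the set
\[
\DD_b=\{j2^{-b}:j\in\ZZ,\ |j|<4^b\}.
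\]
A function has \emph{cost at most $s$} if, for every $b\ge1$, a circuit of size at most $sb^2$ computes it on $\DD_b^d$ with error at most $2^{-b}$. Inputs and outputs are in binary fixed-point notation. Our results and proofs remain valid if the exponent $2$ is replaced by any larger constant.

A \emph{ReLU network} is an acyclic computation in which each unit forms an affine combination of inputs and earlier units, optionally followed by $t\mapsto t_+$. Biases count as weights. For rational weights, the \emph{description length} is the number of bits needed to list the connections and the weights.

An \emph{algorithm} is a deterministic oracle Turing machine. It receives $d$ and $s$, and also the accuracies when these are not fixed. It receives no description of $f$. Queries and the output are written in binary fixed-point notation. The algorithm has \emph{word length at most $b$} if all of them lie in $\DD_b^d$. Unless stated otherwise, only the running time limits their length.

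After querying $\bq$, a \emph{first-order} algorithm may read as many digits as it wishes of the exact value $f(\bq)$ and of each coordinate of one Clarke subgradient. It must succeed for every choice of subgradients. A call costs one step, as does reading a digit.

\subsection{Main theorems}

\begin{theorem}[Equivalence with circuit lower bounds]\label{thm:main}
Fix $0<\delta<1$ and $0<\epsilon<1/\sqrt2$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\Ecl$ requires exponential circuits.
\item Some algorithm using only approximate function values finds, for all $d,s$ and all rational $\delta',\epsilon'\in(0,1)$, a $(\delta',\epsilon')$-stationary point of every $f\in\cF_d$ of cost at most $s$. Its running time is polynomial in $s,d,1/\delta',1/\epsilon'$ and the input length.
\item Some first-order algorithm with running time polynomial in $s$ finds, for all large $s$ and all $d\le s$, a $(\delta,\epsilon)$-stationary point of every piecewise affine $f\in\cF_d$ of cost at most $s$.
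\item Some first-order algorithm with running time polynomial in $s$ and word length at most $s^{1/4}$ finds, for all large $s$ and all $d\le s$, a $(\delta,\epsilon)$-stationary point of every $f\in\cF_d$ computed by a ReLU network of description length at most $s$.
\end{enumerate}
\end{theorem}

The equivalence follows from two unconditional statements. For an integer $T\ge2$, let $B$ be the least power of two with $B^2\ge12\lceil\log_2T\rceil$, and put
\begin{equation}\label{eq:dT}
d_T=B^{28}=O(\log^{14}T),\qquad \eta=256/B.
\end{equation}

\begin{theorem}[A hard objective as cheap as its table]\label{thm:hard}
There is an absolute constant $C$ with the following property. Fix $0<\delta<1$ and $0<\epsilon<1/\sqrt2$, let $T$ be sufficiently large, and let $d=d_T$ and $1\le b\le T$. Suppose that $\mathbf0\in S\subseteq\DD_b^d$ and $|S|\le T$. From $(T,b,S)$ one can compute, deterministically and in time $T^{O(1)}$, a truth table $\tau$ for which some piecewise affine $f\in\cF_d$ satisfies:
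\begin{enumerate}[(a)]
\item $f(\bx)=(1-4\eta)(x_1-q_1)$ near every $\bq\in S$;
\item no point of $S$ is $(\delta,\epsilon)$-stationary;
\item $f$ has cost at most $d^C\chi(\tau)$;
\item $f$ is computed on all of $\RR^d$ by a ReLU network of description length at most $d^C\chi(\tau)b^3$.
\end{enumerate}
\end{theorem}

\begin{theorem}[An algorithm from a hard table]\label{thm:upper}
Let $N$ be the least power of two with $N\ge\max\{16,d,1/\delta,1/\epsilon\}$, and let $b=8\log_2N$. There are an absolute constant $C'$ and an algorithm that, given $d,N,s$ and a truth table $\tau$, runs in time polynomial in $N,s,|\tau|$. It has word length at most $b$ and uses only function values, each with an arbitrary error of at most $2^{-b}$. If $\chi(\tau)\ge(sN)^{C'}$, it returns a $(\delta,\epsilon)$-stationary point of every $f\in\cF_d$ that some circuit of size at most $s$ approximates within $2^{-b}$ on $\DD_b^d$.
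\end{theorem}

By counting, tables of the required complexity and of polynomial length exist. Polynomially many \emph{queries} therefore suffice for objectives of cost $s$. What is at issue in Theorem~\ref{thm:main} is the time needed to choose them.

\begin{corollary}[Subexponential time]\label{cor:subexp}
Fix $0<\delta<1$ and $0<\epsilon<1/\sqrt2$. Then $\Ecl\not\subseteq\Ppoly$ if and only if the following holds for every $a>0$. Some first-order algorithm runs in time $O(2^{s^a})$ and, for infinitely many $s$, finds a $(\delta,\epsilon)$-stationary point of every $f\in\cF_d$ of cost at most $s$ with $d\le s$.
\end{corollary}

An \emph{algebraic branching program} is an acyclic graph whose edges are labeled by variables or real constants. It computes the sum, over paths from a source to a sink, of the products of the labels.

\begin{theorem}[Real weights and unrestricted word length]\label{thm:real}
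Fix $0<\delta<1$ and $0<\epsilon<1/\sqrt2$. Suppose that a first-order algorithm with running time polynomial in $s$ finds, for all large $s$ and all $d\le s$, a $(\delta,\epsilon)$-stationary point of every $f\in\cF_d$ computed by a ReLU network with at most $s$ real weights. Then $\Ecl\not\subseteq\Ppoly$, or the permanent has no algebraic branching programs of polynomial size.
\end{theorem}

\section{A locally computable finite-set construction}\label{sec:construction}

Let $T,b,S$, and $d=d_T$ be as in Theorem~\ref{thm:hard}. We take $T$ so large that $d\le T$, $\eta\le1/8$, and
\begin{equation}\label{eq:large}
(1-4\eta)\bigl(1/\sqrt2-4\eta\bigr)>\epsilon.
\end{equation}
The remaining parameters are
\begin{equation}\label{eq:parameters}
M=B^4,\qquad k=M/2,\qquad K=128M^2,\qquad m=B^{20},\qquad n=b+\log_2d.
\end{equation}
The numbers $M,k,K,m,\sqrt d$, and $\eta$ are all integer powers of two.

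\subsection{Overview of the construction}

We first build a function $Y$ that nearly vanishes on $S$ although its gradient is everywhere close to a unit vector $\bv$. A small correction then makes the value zero and the gradient $\be_1$ at each point of $S$. All gradients end up close to $\be_1$ or to $\bv$. The segment between these nearly orthogonal vectors stays at distance about $1/\sqrt2$ from the origin, which explains the range of $\epsilon$.

To obtain $Y$, we subtract from $\ip\bv\bx$ a function with a small Lipschitz constant that almost agrees with it on $S$. The usual extension formula takes a minimum over all of $S$, which is too expensive. We use a minimum over grid cells instead. At any point, only $M$ cells of each size can matter.

This locality multiplies the Lipschitz constant by the square of the dimension. We recover the loss by interpolating the same data in $m$ mutually orthogonal subspaces of the small dimension $k$. Averaging the $m$ interpolants preserves their values on $S$ and divides the Lipschitz constant by $\sqrt m$.

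\subsection{Choice of coordinates}

\begin{lemma}[Orthogonal blocks that see every difference]\label{lem:blocks}
In time $T^{O(1)}$ one can compute an orthogonal matrix $\bO$ with entries $\pm d^{-1/2}$ and disjoint sets $I_1,\dots,I_m$ of $k$ indices each, such that every difference $\bw=\bq-\bq'$ of points of $S$ satisfies
\begin{equation}\label{eq:blocks}
\norm{\bO\bw}_\infty\le\frac{B\norm\bw}{\sqrt d},\qquad
\norm{(\bO\bw)_{I_j}}_\infty\ge\frac{\norm\bw}{2\sqrt d}\quad(1\le j\le m).
\end{equation}
\end{lemma}

\begin{proof}
Only nonzero differences need attention. Let $\mathbf H$ be the Walsh--Hadamard matrix of order $d$. We take $\bO=d^{-1/2}\mathbf H\operatorname{diag}(\bsig)$ for a suitable $\bsig\in\{\pm1\}^d$.

List the coordinatewise products $\ba$ of a row of $\mathbf H$ with a difference $\bw$. Each has $\norm\ba=\norm\bw$. With $r=3\lceil\log_2T\rceil$, the list has at most $dT^2\le2^r$ members. For uniformly random signs, Khintchine's inequality gives
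\[
\EE\sum_{\ba}\Bigl(\frac{\ip\bsig\ba^2}{\norm\ba^2}\Bigr)^r\le2^r(2r)^r=(4r)^r.
\]
Fix the signs one at a time without increasing the conditional expectation of this sum. These expectations are rational and can be computed exactly in polynomial time, since the first $2r$ moments of a sum of independent terms are updated term by term with the binomial formula. The final signs satisfy $\ip\bsig\ba^2\le4r\norm\ba^2\le B^2\norm\ba^2$ for every $\ba$. This is the first inequality.

Call an index $i$ \emph{large} for $\bw$ if $|(\bO\bw)_i|\ge\norm\bw/(2\sqrt d)$. The other indices carry at most a quarter of $\norm\bw^2$. By the first inequality, at least $3d/(4B^2)$ indices are large. We use only $mk\le d/(4B^2)$ indices in total, so each difference always has at least $d/(2B^2)$ unused large indices.

Build each $I_j$ greedily. Among the differences with no large index in $I_j$ so far, averaging shows that some unused index is large for a fraction of at least $1/(2B^2)$. Add that index to $I_j$, or any unused index if no such difference remains. After $k$ steps the number of remaining differences is at most $T^2e^{-k/(2B^2)}=T^2e^{-B^2/4}<1$.
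\end{proof}

\subsection{An auxiliary Lipschitz function with a local formula}\label{sec:local}

In this subsection all distances and Lipschitz constants refer to $\norm\cdot_\infty$. Let $P\subset\RR^k$ be finite with $\mathbf0\in P$, and let $\varphi:P\to\RR$ be $1$-Lipschitz with $\varphi(\mathbf0)=0$.

The \emph{cell} with side $\lambda=2^\ell$, shift $i\in\{0,\dots,M-1\}$, and address $\ba\in\ZZ^k$ is
\[
Q=\lambda\bigl(\ba+(i/M)\mathbf1+[0,1)^k\bigr).
\]
We use only the integer levels $-n\le\ell\le n$. The set $\core Q$ consists of the points of $Q$ at distance at least $\lambda/(2M)$ from its boundary. A point is \emph{deep} in $Q$ if it lies in $Q$ at distance at least $\lambda/(4M)$ from the boundary.

A cell is \emph{occupied} if it meets $P$. For such a cell, let $\bp_Q$ be the lexicographically first point of $P\cap Q$. Let the \emph{height} $h_Q$ be the multiple of $\lambda$ in $[\varphi(\bp_Q)+2\lambda,\varphi(\bp_Q)+3\lambda)$. Define
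\begin{equation}\label{eq:G}
U_Q(\by)=h_Q+K\dist(\by,\core Q),\qquad G(\by)=\min_{Q\text{ occupied}}U_Q(\by).
\end{equation}
For an integer $\nu\le n$, let $G^{[\nu]}(\by)$ be the minimum of $U_Q(\by)$ over the occupied cells with $|\ell|\le\nu$ in which $\by$ is deep. At most one cell of each level and shift enters this minimum.

\begin{lemma}[Interpolation and locality]\label{lem:local}
\leavevmode
\begin{enumerate}[(i)]
\item $G$ is piecewise affine and $K$-Lipschitz, and $|G(\bp)-\varphi(\bp)|\le4\cdot2^{-n}$ for $\bp\in P$.
\item Suppose that $R\ge1$, $\norm\by_\infty\le R$, and $17MR\le2^\nu\le2^n$. Then $G(\by)\le16MR$, and $\by$ is deep in every cell attaining the minimum in \eqref{eq:G}. Moreover,
\[
G^{[n]}(\by)=G(\by),\qquad 0\le G^{[\nu]}(\by)-G(\by)\le8M2^{-\nu}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two estimates. Fix $\by$ and an admissible side $\lambda$. Each coordinate of $\by$ is at distance less than $\lambda/(2M)$ from $\lambda(\ZZ+i/M)$ for at most one shift $i$. As $M>k$, some cell $Q$ of side $\lambda$ has $\by$ in its core. If $\bp\in P$ and $\lambda>2M\norm{\by-\bp}_\infty$, then this cell contains $\bp$, so
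\begin{equation}\label{eq:above}
G(\by)\le U_Q(\by)=h_Q\le\varphi(\bp)+4\lambda.
\end{equation}
Next, let $Q$ be any occupied cell, with side $\lambda$, and put $t=\dist(\by,\core Q)$. Then $\norm{\by-\bp_Q}_\infty\le t+\lambda$. The Lipschitz property of $\varphi$ gives, for every $\bp\in P$,
\begin{equation}\label{eq:below}
U_Q(\by)\ge\varphi(\bp_Q)+2\lambda+Kt\ge\varphi(\bp)-\norm{\by-\bp}_\infty+\lambda+(K-1)t.
\end{equation}

For (i), note that $G$ is a finite minimum of piecewise affine $K$-Lipschitz functions. The error bound follows at $\by=\bp$ from \eqref{eq:below} and from \eqref{eq:above} with side $2^{-n}$.

For (ii), apply \eqref{eq:above} with $\bp=\mathbf0$ and a side in $(2MR,4MR]$. This gives $G(\by)\le16MR$. Let $Q$ attain the minimum, with $\lambda$ and $t$ as above. Taking $\bp=\mathbf0$ in \eqref{eq:below} yields
\begin{equation}\label{eq:coarse}
\lambda+(K-1)t\le17MR\le2^\nu.
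\end{equation}
Suppose that $t>\lambda/(4M)$. Then $\norm{\by-\bp_Q}_\infty<5Mt$. Choose a power of two $\lambda'$ in $[10M^2t,20M^2t)$. It exceeds $\lambda$, and it is at most $2^n$ by \eqref{eq:coarse}. Hence \eqref{eq:above} applies and gives
\[
G(\by)\le\varphi(\bp_Q)+80M^2t<U_Q(\by),
\]
a contradiction. Thus $t\le\lambda/(4M)$, which means that $\by$ is deep in $Q$.

If $\lambda\ge2^{-\nu}$, then \eqref{eq:coarse} shows that $Q$ enters $G^{[\nu]}(\by)$, and the two minima agree. This is always the case when $\nu=n$. Otherwise $\norm{\by-\bp_Q}_\infty<2^{-\nu}$. Applying \eqref{eq:above} with side $2M2^{-\nu}\le2^\nu$ then produces a cell that enters $G^{[\nu]}(\by)$ and has value at most $\varphi(\bp_Q)+8M2^{-\nu}\le G(\by)+8M2^{-\nu}$.
\end{proof}

\subsection{Affine replies, scaling, and truncation}

Let $\bv$ be the first row of $\bO$, negated if necessary so that $v_1>0$. For each block define
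\[
P_j=\{(\bO\bq)_{I_j}:\bq\in S\},\qquad \varphi_j\bigl((\bO\bq)_{I_j}\bigr)=\frac{\ip\bv\bq}{2B}.
\]
By \eqref{eq:blocks}, $\varphi_j$ is well defined and $1$-Lipschitz for the maximum norm. Let $G_j$ be the function \eqref{eq:G} for these data. Let $\pi$ be the coordinatewise projection onto $[-R,R]^k$, where $R=2^b\sqrt d$. This projection fixes $P_j$, and $17MR\le2^n$. Set
\begin{equation}\label{eq:Y}
Y(\bx)=\ip\bv\bx-\frac{2B}m\sum_{j=1}^mG_j\bigl(\pi((\bO\bx)_{I_j})\bigr).
\end{equation}
The blocks are disjoint and $\bO$ is orthogonal. By Cauchy--Schwarz, the subtracted term has Euclidean Lipschitz constant at most $2BK/\sqrt m=\eta$. With $\mu=2^{-b}$, this and Lemma~\ref{lem:local}(i) give
\begin{equation}\label{eq:Yprop}
\norm{\nabla Y-\bv}\le\eta\ \text{ on every full-dimensional piece},\qquad
|Y(\bq)|\le8B2^{-n}<\frac{\eta\mu}8\ \text{ on }S.
\end{equation}

Let $\zeta$ be the odd function with $\zeta(t)=\min\{t,\eta(\mu/4-t)_+\}$ for $t\ge0$. It vanishes outside $[-\mu/4,\mu/4]$, equals $t$ for $|t|\le\eta\mu/8$, and has slopes in $\{1,0,-\eta\}$. For a set $J$ with $\{q_1:\bq\in S\}\subseteq J\subseteq\DD_b$, define
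\begin{equation}\label{eq:f}
\begin{gathered}
Z_J(t)=\sum_{c\in J}\zeta(t-c),\qquad F_J(\bx)=Y(\bx)+Z_J\bigl(x_1-Y(\bx)\bigr),\\
f_J(\bx)=\max\{(1-4\eta)F_J(\bx),-1\}.
\end{gathered}
\end{equation}
The summands of $Z_J$ have disjoint supports.

\begin{proposition}[Consistency and nonstationarity]\label{prop:hard}
For every such $J$, the function $f_J$ is piecewise affine, belongs to $\cF_d$, and satisfies (a) and (b) of Theorem~\ref{thm:hard}.
\end{proposition}

\begin{proof}
Every operation in \eqref{eq:Y} and \eqref{eq:f} preserves piecewise affinity. For $\bx$ near $\bq\in S$, \eqref{eq:Yprop} gives $|x_1-Y(\bx)-q_1|<\eta\mu/8$. Hence $F_J(\bx)=x_1-q_1$ there.

On each full-dimensional piece, $\nabla F_J$ equals $\be_1$, $\nabla Y$, or $(1+\eta)\nabla Y-\eta\be_1$. The last two vectors are within $4\eta$ of $\bv$. Thus $F_J$ is $(1+4\eta)$-Lipschitz and $f_J$ is $1$-Lipschitz. Since $f_J(\mathbf0)=0$ and $f_J\ge-1$, we have $f_J\in\cF_d$. Property (a) also follows.

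The unit vector $\bu=(\be_1+\bv)/\norm{\be_1+\bv}$ has inner product $\sqrt{(1+v_1)/2}\ge1/\sqrt2$ with both $\be_1$ and $\bv$. Every Clarke subgradient of $F_J$ therefore has inner product at least $1/\sqrt2-4\eta$ with $\bu$. The truncation is inactive on the open unit ball around $\bq\in S$, and $\delta<1$. By \eqref{eq:large}, every $\bg\in\partial_\delta f_J(\bq)$ satisfies $\norm\bg\ge\ip\bg\bu>\epsilon$.
\end{proof}

\section{Circuit lower bounds from deterministic algorithms}\label{sec:lower}

\subsection{Evaluation from a truth table}

A cell address may have about $T$ digits. A table indexed directly by addresses would be far too long, so we tabulate the transitions of a prefix tree instead.

\begin{lemma}[Height lookup]\label{lem:lookup}
In time $T^{O(1)}$ one can compute a truth table $\tau$ with the following property. For every $w$ there is a circuit of size $O(kw\chi(\tau)\log T)$ that takes a block index, level, shift, and address, each integer having at most $w$ digits. The circuit decides whether this cell is occupied in that block. If so, it outputs $h_Q/\lambda$, provided that this integer has at most $w$ digits.
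\end{lemma}

\begin{proof}
There are at most $m(2n+1)MT$ occupied cells over all blocks. They and their heights can be listed in time $T^{O(1)}$. Encode an integer by its sign, its binary digits from the least significant one up to the last nonzero one, and a terminating symbol. For each occupied cell, concatenate the codes of its block, level, shift, address, and $h_Q/\lambda$.

The prefixes of these words form a tree with $T^{O(1)}$ nodes over a fixed alphabet. Add an absorbing failure node, and number the nodes with $O(\log T)$ bits. Let $\tau$ list the bits of the transition map from a node and a symbol to the next node. One transition is computed by $O(\log T)$ copies of a smallest circuit for $\tau$.

Given a cell, the circuit scans its $O(kw)$ digit positions. It makes one transition at each position, except that it skips high-order zeros. It avoids the failure node exactly when the cell is occupied. In that case the rest of the word is unique. Trying every symbol at each of the next $w+2$ steps reads off $h_Q/\lambda$.
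\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $f=f_J$ with $J=\DD_b$, and take $\tau$ from Lemma~\ref{lem:lookup}. Write $\chi=\chi(\tau)$. Proposition~\ref{prop:hard} gives (a) and (b).

For a fixed side $\lambda$ and shift $i$, let
\[
\varrho(\by)=\min_{1\le l\le k}\dist\bigl(y_l,\lambda(\ZZ+i/M)\bigr).
\]
If the cell $Q$ containing $\by$ is occupied, then
\begin{equation}\label{eq:incell}
U_Q(\by)=h_Q+K\Bigl(\frac\lambda{2M}-\varrho(\by)\Bigr)_+,\qquad |h_Q|\le\norm\by_\infty+4\lambda.
\end{equation}

\medskip\noindent\emph{Boolean circuits.}
Let $\bx\in\DD_\beta^d$, and put $\nu=\min\{\beta,b\}+\log_2d$. The argument $\by$ of each $G_j$ in \eqref{eq:Y} can be computed exactly. It satisfies $\norm\by_\infty\le2^{\min\{\beta,b\}}\sqrt d$, so Lemma~\ref{lem:local}(ii) applies with this $\nu$.

Compute $G_j^{[\nu]}(\by)$ by examining the cell containing $\by$ for each level $|\ell|\le\nu$ and each shift. By \eqref{eq:incell}, all integers in these lookups have $O(\nu)$ digits. There are $m(2\nu+1)M$ lookups in total. The remaining work consists of additions, comparisons, and shifts of numbers with $O(\beta+\log d)$ digits. The total size is $d^{O(1)}\chi\beta^2$.

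If $\beta\ge b$, then $\nu=n$ and we obtain $Y(\bx)$ exactly. At any argument, only the summand of $Z_J$ centered at the nearest multiple of $\mu$ can be nonzero. Hence $f(\bx)$ is computed exactly within the same size bound. If $\beta<b$, the error in $Y(\bx)$ is at most $16BM2^{-\nu}\le2^{-\beta}/2$. We then omit $Z_J$, whose absolute value is at most $\mu/4\le2^{-\beta}/2$. This proves (c).

\medskip\noindent\emph{ReLU networks.}
Minima, maxima, and absolute values of two or fewer numbers need a bounded number of units. We also use three standard devices.

First, for $t\in[0,2^w]$, the folds $t\leftarrow2^{l-1}-|t-2^{l-1}|$ for $l=w,\dots,0$ produce $\dist(t,\ZZ)$. After scaling and translation, they compute $\varrho$ exactly on $[-R,R]^k$ with $O(kn)$ units.

Second, for $t\in[0,2^w)$, the steps
\[
a_l=\min\{1,8M(t-2^l)_+\},\qquad t\leftarrow t-2^la_l\qquad(l=w-1,\dots,0)
\]
produce numbers in $[0,1]$. They are the digits of $\lfloor t\rfloor$ whenever $\dist(t,\ZZ)\ge1/(8M)$. After adding a fixed integer offset, they give the address of the cell containing $\by$ whenever $\varrho(\by)\ge\lambda/(8M)$.

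Third, the operations $\min$, $\max$, and $a\mapsto1-a$ simulate Boolean gates and preserve $[0,1]$.

Fix a block, a level, and a shift. Feed the extracted address into the lookup circuit, and make that circuit report the height $2^n$ for an unoccupied cell. A linear combination of its output digits gives a network $\Psi$. It equals the reported height when $\varrho\ge\lambda/(8M)$, and it always satisfies $|\Psi|\le\Gamma$ for a power of two $\Gamma=2^{O(n)}$ with $\Gamma\ge2^n$. Define
\[
V(\by)=\Psi(\by)+K\Bigl(\frac\lambda{2M}-\varrho(\by)\Bigr)_+
+\frac{16M\Gamma}\lambda\Bigl(\frac\lambda{4M}-\varrho(\by)\Bigr)_+.
\]
On $[-R,R]^k$ we have $G_j\le2^n$ by Lemma~\ref{lem:local}(ii). If $\varrho(\by)<\lambda/(8M)$, the last term is at least $2\Gamma$, so $V(\by)\ge G_j(\by)$. Otherwise the lookup is correct, and $V(\by)$ is at least $U_Q(\by)$ or at least $2^n$. Thus $V\ge G_j$ throughout the cube. If $\by$ is deep in an occupied cell $Q$ of this level and shift, then $V(\by)=U_Q(\by)$. By Lemma~\ref{lem:local}(ii), the minimum of $V$ over all levels and shifts is exactly $G_j$ on the cube. This gives a network for $Y$ on $\RR^d$.

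For $Z_J$, put $W(t)=\dist(t,\mu\ZZ)$ and
\[
Z^+(t)=\min\bigl\{(\mu/4-W(t-\mu/4))_+,\ \eta(\mu/4-W(t))_+\bigr\}.
\]
This $\mu$-periodic function equals $\zeta$ on $[0,\mu/4]$ and vanishes on $[\mu/4,\mu]$. Hence $Z_J(t)=Z^+(\bar t)-Z^+(-\bar t)$, where $\bar t$ is the projection of $t$ onto $[-2^b+\mu/2,\,2^b-\mu/2]$. Folding computes this with $O(b)$ units.

The whole network has $d^{O(1)}\chi b^2$ weights, each a dyadic number with $O(n)$ digits. Since $\chi\le T^{O(1)}$, naming a connection takes $O(\log T)=O(d)$ bits. This proves (d).
\end{proof}

\subsection{A resisting-oracle argument}

\begin{proposition}[A correct algorithm produces a hard table]\label{prop:table}
Fix $0<\delta<1$, $0<\epsilon<1/\sqrt2$, and a first-order algorithm $A$. Let $T$ be large, $d=d_T$, and $1\le b\le T$. Suppose that $A$ has word length at most $b$ during its first $T-2$ steps on input $(d,s)$; this is automatic for $b=T$. From $(s,T,b)$ one can compute a truth table $\tau$, in time polynomial in $T$ and $\log s$, such that:
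\begin{enumerate}[(i)]
\item if $A$ succeeds within $T-2$ steps on all piecewise affine members of $\cF_d$ of cost at most $s$, then $\chi(\tau)>s/d^C$;
\item if $A$ succeeds within $T-2$ steps on all ReLU networks in $\cF_d$ of description length at most $s$, then $\chi(\tau)>s/(d^Cb^3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Simulate $A$ for at most $T-2$ steps. Answer every query with the value $0$ and the subgradient $(1-4\eta)\be_1$, which depends only on $T$. Let $S$ consist of $\mathbf0$, the queries, and the output if there is one. Apply Theorem~\ref{thm:hard} to obtain $\tau$ and $f$.

By (a), the simulated reply is the only valid reply for $f$ at each query. By induction, the run of $A$ on $f$ agrees with the simulation for $T-2$ steps. It therefore has not returned by then, or it has returned a point of $S$, which is not stationary by (b). So $f$ lies outside any class on which $A$ succeeds within that time. Parts (c) and (d) now give the two inequalities.
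\end{proof}

\section{Deterministic upper bounds}\label{sec:upper}

\subsection{Pseudorandom smoothing}

We use the following theorem of Umans \cite{Umans}. There are an absolute constant $c$ and a deterministic procedure that, given $\tau$ and $t$, lists strings of length $t$ in time polynomial in $|\tau|$ and $t$. If $\chi(\tau)\ge t^c$, then every circuit of size at most $t$ accepts a fraction of the list that is within $1/t$ of its acceptance probability on uniform input.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\rho=N^{-2}$, $h=N^{-4}$, and $\theta=N^{-7}$, and note that $2^{-b}=N^{-8}$. Let $\bar f(\bx)=\EE f(\bx+\bxi)$, where $\bxi$ is uniform on $[-\rho,\rho)^d$. Since $\rho\sqrt d\le\delta$ and $\partial_\delta f(\bx)$ is compact and convex,
\[
\nabla\bar f(\bx)=\EE\nabla f(\bx+\bxi)\in\partial_\delta f(\bx).
\]
The symmetric difference of the cube and its translate by $t\be_i$ has relative volume at most $|t|/\rho$. Hence $\norm{\nabla\bar f(\bx+t\be_i)-\nabla\bar f(\bx)}\le|t|/\rho$, and
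\begin{equation}\label{eq:taylor}
\bigl|\bar f(\bx\pm h\be_i)-\bar f(\bx)\mp h\,\partial_i\bar f(\bx)\bigr|\le\frac{h^2}{2\rho}.
\end{equation}
Also $\bar f(\mathbf0)-\inf\bar f\le2$.

\medskip\noindent\emph{Estimating $\bar f$.}
Let $\bx\in h\ZZ^d$ with $\norm\bx_\infty\le3N^3$. The grid $2^{-b}\ZZ^d\cap[-\rho,\rho)^d$ has $2N^6$ values in each coordinate, so a uniform bit string $\omega$ specifies a uniform grid point $\bxi(\omega)$. All points $\bx+\bxi(\omega)$ lie in $\DD_b^d$.

Let $\Phi$ be the circuit approximating $f$. For every real $a$, the test $\Phi(\bx+\bxi(\omega))>a$ has a circuit in $\omega$ of size at most $t=(sN)^{c'}$, where $c'\ge8$ is an absolute constant. Take $C'=cc'$ and generate the list for this $t$. The values $\Phi(\bx+\bxi(\omega))$ lie in an interval of length at most one. Integrating over $a$ shows that their mean over the list is within $N^{-8}$ of their uniform mean.

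The algorithm averages the oracle replies at $\bx+\bxi(\omega)$ over the list; it does not need to know $\Phi$. The oracle error, the generator, and the two replacements between $f$ and $\Phi$ each contribute at most $N^{-8}$. Discretizing the cube contributes at most $\sqrt d\,N^{-8}$. The estimate is therefore within $(4+\sqrt N)N^{-8}\le\theta$ of $\bar f(\bx)$.

\medskip\noindent\emph{Coordinate descent.}
Start at $\mathbf0$. Estimate $\bar f$ at the current point $\bx$ and at the $2d$ points $\bx\pm h\be_i$. If some estimated decrease is at least $3\theta$, move to that neighbor. Otherwise return $\bx$.

Each move lowers $\bar f$ by at least $\theta$. There are thus at most $2N^7$ moves, and all estimates are taken in the range considered above. We impose this limit on the number of moves so that the time bound holds for every $\tau$. At the returned point no neighbor lowers $\bar f$ by $5\theta$ or more. By \eqref{eq:taylor},
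\[
|\partial_i\bar f(\bx)|\le\frac{5\theta}h+\frac h{2\rho}\le N^{-2}\qquad(1\le i\le d).
\]
Hence $\norm{\nabla\bar f(\bx)}\le N^{-3/2}\le\epsilon$, and $\bx$ is stationary.
\end{proof}

If independent samples replace the list, Hoeffding's inequality gives a randomized polynomial-time algorithm for all of $\cF_d$ in the same model, with no hypothesis.

\subsection{Proofs of the equivalences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). For any $t$, evaluating the hard language on all inputs of a suitable length $O(\log t)$ gives a table of complexity at least $t$ in time $t^{O(1)}$. Theorem~\ref{thm:upper}, applied with circuit size $sb^2$, then gives (ii). Clearly (ii) implies (iii).

A network of description length $s$ can be evaluated exactly on $\DD_b^d$ in time polynomial in $s,d,b$. Indeed, a path uses each weight at most once, so all intermediate values have a common denominator and numerators of polynomial length. Theorem~\ref{thm:upper} therefore applies to these networks too. Its word length is $O(\log s)$ at fixed accuracies and $d\le s$. Thus (i) also implies (iv).

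Conversely, assume (iii) or (iv). Choose an integer $a\ge1$ such that, for large $s$, the running time is at most $T-2$ with $T=s^a$. Then $d_T=O(\log^{14}s)\le s$. Apply Proposition~\ref{prop:table} with $b=T$ in case (iii) and with $b=\lfloor s^{1/4}\rfloor$ in case (iv). For all large $s$ we obtain, in polynomial time, a table $\tau_s$ with $\chi(\tau_s)\ge s^{1/5}$.

Choose an integer $a'$ with $|\tau_s|\le s^{a'}$ for large $s$. On an input of length $l$, put $s=2^{\lfloor l/a'\rfloor}$ and output the bit of $\tau_s$ indexed by the first $\log_2|\tau_s|$ input bits. This language belongs to $\Ecl$ and needs circuits of size $2^{\Omega(l)}$ for all large $l$. Hence (i) holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subexp}]
It suffices to consider $a$ whose reciprocal is an integer. Suppose that some language in $\Ecl$ is outside $\Ppoly$. On input $s$, run Theorem~\ref{thm:upper} with the table of that language at length $l=\lfloor s^{a/2}\rfloor$. This takes time $2^{O(l)}s^{O(1)}=O(2^{s^a})$. The required complexity is polynomial in $s$, hence in $l$. The table has that complexity for infinitely many $l$, and every large $l$ arises from some $s$.

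Now suppose that $\Ecl\subseteq\Ppoly$. The bounded halting problem, with the time bound written in binary, is complete for $\Ecl$ under linear-time reductions. Hence there is one constant $c$ such that every language in $\Ecl$ has circuits of size $O(l^c)$ at length $l$.

Given an algorithm with time $O(2^{s^a})$, apply Proposition~\ref{prop:table} with $b=T=4^{\lceil s^a\rceil}$. Consider the map from $s$ and an index, padded to length $\Theta(s^a)$, to the corresponding bit of the table. This map defines a language in $\Ecl$, so $\chi(\tau)=O(s^{ac})$. Also $d_T=O(s^{14a})$. If $a$ is small enough, then $d_T\le s$ and $d_T^C\chi(\tau)\le s$ for all large $s$. The algorithm fails at every such $s$.
\end{proof}

\subsection{Coarse accuracy}

For fixed $\epsilon>1/\sqrt2$, statements (iii) and (iv) of Theorem~\ref{thm:main} hold unconditionally. This is the method of Ding and Yuan \cite[Proposition~5.3]{DY}; we only check that it tolerates rounding.

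Decrease $\delta$ to a rational number, and fix a rational $0<\kappa\le(2\epsilon^2-1)/3$. Given the subgradient $\bg$ returned at $\bx$, compute $\bw$ of word length $O(\log(d+1))$ with $\norm\bw\le\delta$ and $\norm{\bw-\delta\bg}\le\delta\kappa$. Approximate values certify either that $f(\bx)-f(\bx-\bw)\ge\delta\kappa$ or that this decrease is less than $2\delta\kappa$. In the first case move to $\bx-\bw$, which can happen at most $1/(\delta\kappa)$ times. In the second case return $\bx$. Lebourg's mean value theorem \cite[Theorem~2.3.7]{Clarke} then supplies $\bg'\in\partial_\delta f(\bx)$ with $\ip{\bg'}\bw<2\delta\kappa$. Thus $\ip{\bg'}\bg<3\kappa$ and $\norm{(\bg+\bg')/2}^2\le(1+3\kappa)/2\le\epsilon^2$.

\section{Conclusions and discussion}\label{sec:discussion}

For unrestricted Lipschitz objectives, the obstacle to determinism is a lack of information. For objectives of bounded cost, at fixed $\delta<1$ and $\epsilon<1/\sqrt2$, the obstacle to polynomial running time is exactly the construction of a hard truth table. Since $\Ecl$ is widely conjectured to require exponential circuits, a deterministic polynomial-time method should be expected to exist. Proving any such method correct would prove that conjecture.

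\subsection{Accuracy and information}

The hard objective is affine near every query, so higher derivatives or the full Clarke subdifferential would not affect the argument. At the other extreme, Theorem~\ref{thm:upper} needs only logarithmically many digits of each value. The endpoint $\epsilon=1/\sqrt2$ is not covered, and we have not optimized any of the polynomial exponents.

\subsection{Representation and computation}

The equivalences concern black-box Turing machines with dyadic queries. They give no barrier for algorithms that can read a circuit for $f$, and we make no claim about unit-cost real arithmetic. For ReLU networks the equivalence uses the word-length restriction, because the network in Theorem~\ref{thm:hard}(d) grows with the length of the queries. Theorem~\ref{thm:real} removes that restriction by allowing real weights, but its conclusion is weaker and we prove no converse. It would be interesting to identify a lower-bound hypothesis equivalent to that case, and to determine what a deterministic algorithm with access to an approximating Boolean circuit would imply.

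\appendix
\section{Networks with real weights}\label{app:real}

We prove Theorem~\ref{thm:real}. Assume, for a contradiction, that the algorithm exists, that $\Ecl\subseteq\Ppoly$, and that the permanent has branching programs of polynomial size. Take $b=T=s^a$, with $a$ an integer such that the running time is at most $T-2$ for large $s$. Obtain $S$ by the simulation in Proposition~\ref{prop:table}, and let $J=\{q_1:\bq\in S\}$. By Proposition~\ref{prop:hard}, the algorithm fails on $f_J$.

Call a network \emph{small} if it has $(\log T)^{O(1)}$ real weights. It suffices to show that $f_J$ has a small network, since that network has fewer than $s$ weights for large $s$.

\subsection{Tables of long numbers}

Call a map from strings of $(\log T)^{O(1)}$ bits to dyadic numbers \emph{explicit} if its value can be written out in binary, given $s$ and the argument, in time $T^{O(1)}$.

\begin{lemma}\label{lem:numbers}
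Under the assumptions above, every explicit map is computed on Boolean inputs by a small network.
\end{lemma}

\begin{proof}
Choose $r=(\log T)^{O(1)}$ so that the argument has at most $r$ bits and, after a fixed affine change, all values are integers in $[0,2^{2^r})$. Let $D(\ba,\mathbf l)$ be the digit of the value at $\ba$ whose position has binary expansion $\mathbf l\in\{0,1\}^r$. As a function of $(s,\ba,\mathbf l)$, this digit defines a language in $\Ecl$. It therefore has circuits of size $(\log T)^{O(1)}$.

We use Valiant's criterion and the completeness of the permanent \cite{Valiant}, \cite[Chapter~2]{Burgisser}, in the following form. Suppose that a Boolean circuit computes the zero--one coefficients of a multilinear polynomial from the exponent vector. Then that polynomial is the permanent of a matrix of variables and constants, whose order is polynomial in the size of the circuit. It follows that
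\[
\sum_{\ba,\mathbf l\in\{0,1\}^r}D(\ba,\mathbf l)\prod_{i=0}^{r-1}X_i^{a_i}\bar X_i^{\,1-a_i}W_i^{l_i},
\]
a polynomial in the $3r$ variables $X_i,\bar X_i,W_i$, has a branching program of size $(\log T)^{O(1)}$.

Substitute the input bits for $X_i$, their complements for $\bar X_i$, and the constant $2^{2^i}$ for $W_i$. The result is the desired integer. Evaluating the program node by node requires sums, multiplication by constants, and products of a number $t$ with a bit $\xi$. If $\Gamma$ bounds all intermediate values on Boolean inputs, such a product equals $(t-\Gamma(1-\xi))_+-(-t-\Gamma(1-\xi))_+$.
\end{proof}

\subsection{Locating the relevant cells}

Fix a block, write $G=G_j$, and let $\by\in[-R,R]^k$. Put $\theta=2^{-n}/(8M^2)$, and consider the $2k+1$ points $\by'=\by+i\theta\mathbf1$ for $0\le i\le2k$. Each is within $2^{-n}/(8M)$ of $\by$. Let $Q$, of side $\lambda$, attain $G(\by)$. By Lemma~\ref{lem:local}(ii), $\by$ is deep in $Q$, so $Q$ contains every $\by'$.

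Fix one $\by'$, and let $\lambda_0$ be the least side of an occupied cell containing it. We claim that $\lambda\le17M\lambda_0$. This is clear if $4M\lambda_0>2^n$. Otherwise, take a data point $\bp$ in that smallest cell. Then $\norm{\by-\bp}_\infty<2\lambda_0$, and \eqref{eq:below} together with \eqref{eq:above} for side $4M\lambda_0$ gives
\[
\varphi_j(\bp)-2\lambda_0+\lambda\le G(\by)\le\varphi_j(\bp)+16M\lambda_0.
\]
The claim follows. Hence $G(\by)$ is the minimum of $U_{Q'}(\by)$ over the $O(M\log M)$ occupied cells $Q'$ that contain $\by'$ and have side at most $17M\lambda_0$.

Sort all coordinates of faces of occupied cells into one list of length $T^{O(1)}$. Its entries lie in the lattice $\Lambda=(2^{-n}/M)\ZZ$. The \emph{rank} of a real number is the number of entries not exceeding it. The $k$ ranks of the coordinates of $\by'$ determine which occupied cells contain $\by'$, and they take $(\log T)^{O(1)}$ bits. Thus the center $\mathbf c$, the core half-width $\omega$, and the height of each relevant cell are explicit functions of these ranks. We repeat cells to give the list a fixed length. By Lemma~\ref{lem:numbers} and the formula
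\[
U_{Q'}(\by)=h_{Q'}+K\bigl(\norm{\by-\mathbf c}_\infty-\omega\bigr)_+,
\]
a small network computes $G(\by)$ from $\by$ and the ranks.

The rank of $t$ is found by binary search in $O(\log T)$ steps. Each step obtains a list entry $c$ from the previous comparison bits by Lemma~\ref{lem:numbers}, and forms $\min\{1,(2/\theta)(t-c)_+\}$. All comparisons are exact if $\dist(t,\Lambda)\ge\theta/2$. Since $(2k+1)\theta$ is smaller than the spacing of $\Lambda$, each coordinate violates this condition for at most one of the points $\by'$. At least $k+1$ of the $2k+1$ computations therefore return $G(\by)$. Their median equals $G(\by)$, and it is computed by sorting with $O(k^2)$ minima and maxima. So $Y$ has a small network.

Finally, consider $Z_J(t)$. Sort $J$ as $c_0<\dots<c_N$, and for $t'\in\{t,t+\mu/16,t+\mu/8\}$ let $l$ be the rank of $t'$ in the list $(c_i+\mu/2)_{i<N}$. If $|t-c_i|\le\mu/4$ for some $i$, then $l=i$. Otherwise every summand vanishes. In both cases $Z_J(t)=\zeta(t-c_l)$. Use binary search with comparisons that are exact at distance at least $\mu/32$ from the list. At most one of the three searches can be faulty, so the median of the three results is $Z_J(t)$.

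Thus $Z_J$ has a small network, and by \eqref{eq:f} so does $f_J$. This contradiction proves Theorem~\ref{thm:real}. \qed

\end{document}
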